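# One Scalar Identity for the Convergence of Modified Hebbian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The convergence theorem of Xu, Oja, and Suen for two anti-Hebbian learning equations is derived from one application of the quotient rule. The resulting scalar identity controls both the direction and the length of the weight vector, with no eigenvector expansion, matrix exponential, or explicit solution. The theorem as originally printed is false for some initial weights. Counterexamples are given, and the corrected theorem is proved together with a rate of convergence. A short proof of the companion theorem on adaptive learning rates is included.*

**Keywords**—Hebbian learning, Minor components, Oja flow, Total least squares, Convergence.

## 1. INTRODUCTION

A single linear neuron can compute an eigenvector of the correlation matrix of its inputs. Under the rule of Oja (1982) it finds the principal component. Xu, Oja, and Suen (1992) reversed the sign of the rule to obtain the minor component, which for centered data is the normal of the best fitting hyperplane in the total least squares sense. Their main result, Theorem 1, describes the limits of two averaged learning equations.

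Three methods have been used on such equations. First, the weight vector can be expanded in eigenvectors and the ratios of its coordinates followed (Oja & Karhunen, 1985). Xu et al. do this for one equation and quote the 1985 paper for the other. Second, the equations can be solved through a matrix exponential (Yan, Helmke, & Moore, 1994; Wyatt & Elfadel, 1995). This gives the simplest complete argument known to us, and it underlies recent extensions (Tsuzuki & Ohki, 2025; Li, 2026). Third, one angle can serve as a potential, as in the analysis of stochastic rules by Balsubramani, Dasgupta, and Freund (2013). An angle says nothing about the length of the weight vector, however, and for minor component rules that length can diverge in finite time (Zhang & Leung, 1998; Cirrincione, Cirrincione, Hérault, & Van Huffel, 2002).

This paper shows that the angle and the length are governed by two cases of the same scalar identity. The theorem then follows for both equations in a few lines.

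## 2. THE LEARNING EQUATIONS

A unit with weights $\mathbf m\in\mathbb R^n$, $n\ge2$, input $\mathbf x$, and output $z=\mathbf m^T\mathbf x$ is updated with gain $\beta$ by

$$\mathbf m'=\mathbf m-\beta z(\mathbf x-\kappa z\mathbf m),\qquad \kappa=1\quad\text{or}\quad\kappa=1/\|\mathbf m\|^2. \tag{1}$$

With $R=E(\mathbf x\mathbf x^T)$, the corresponding averaged equations are

$$\dot{\mathbf m}=-R\mathbf m+g\mathbf m,\qquad g=\mathbf m^TR\mathbf m, \tag{2a}$$

$$\dot{\mathbf m}=-R\mathbf m+g\mathbf m,\qquad g=\mathbf m^TR\mathbf m/\|\mathbf m\|^2. \tag{2b}$$

These are eqns (8e) and (8f) of Xu et al. Like their theorem, ours concerns these differential equations and not the stochastic iteration.

Suppose that the smallest eigenvalue $\lambda$ of $R$ is simple. Let $\mathbf c$ be a unit eigenvector for it, and let $\delta>0$ be its distance to the next eigenvalue. Since $R-\lambda I$ annihilates $\mathbf c$ and is at least $\delta$ on $\mathbf c^\perp$,

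$$\mathbf v^TR\mathbf v-\lambda\|\mathbf v\|^2\ge\delta\|\mathbf v-(\mathbf c^T\mathbf v)\mathbf c\|^2\quad\text{for all }\mathbf v. \tag{3}$$

We write $[0,t^*)$ for the maximal interval of existence of a solution. We use the standard fact that $t^*<\infty$ only if the solution leaves every compact subset of the domain of the equation.

Assuming only $a=\mathbf c^T\mathbf m(0)\ne0$, Xu et al. make three assertions. Each needs a correction.

1. *Under eqn (2a), the direction of $\mathbf m$ tends to that of $\pm\mathbf c$.* This presupposes $t^*=\infty$. For $R=\operatorname{diag}(0,1)$ and $\mathbf m(0)=[1,2]^T$, the coordinates satisfy $\mu_2^{-2}=1-\frac34e^{2t}$ and $\mu_2/\mu_1=2e^{-t}$. The solution blows up in finite time, with its angle to $\mathbf c$ tending to $60^\circ$.

2. *Under eqn (2a) with $\lambda=0$, the limit is $a\mathbf c$.* Take the same $R$ and $\mathbf m(0)=[\frac35,\frac45]^T$. The unit circle is invariant, so the limit cannot be $[\frac35,0]^T$. The original proof uses an asymptotic relation, its eqn (A4), as if it held from $t=0$.

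3. *Under eqn (2b), $\mathbf m\to\pm\mathbf c$ and $\mathbf m^TR\mathbf m\to\lambda$.* This presupposes $\|\mathbf m(0)\|=1$. For example, $2\mathbf c$ is a fixed point.

## 3. CONVERGENCE TO THE MINOR COMPONENT

The following statement keeps the original hypotheses and gives the correct limits.

**THEOREM 1.** *Let $R$ be symmetric positive semidefinite with a simple smallest eigenvalue $\lambda$. Suppose that $a=\mathbf c^T\mathbf m(0)\neq0$, and choose the sign of $\mathbf c$ so that $a>0$. For both eqns (2a) and (2b), $\eta(t)=\mathbf c^T\mathbf m(t)$ stays positive and*

$$\left\|\frac{\mathbf m(t)}{\eta(t)}-\mathbf c\right\|\le e^{-\delta t}\left\|\frac{\mathbf m(0)}{a}-\mathbf c\right\|,\qquad 0\le t<t^*. \tag{4}$$

1. *For eqn (2a), $\mathbf m(t)=\eta(t)[\mathbf c+O(e^{-\delta t})]$ whenever $t^*=\infty$. If $\lambda=0$ and $D=1+a^2-\|\mathbf m(0)\|^2$ is positive, then $t^*=\infty$ and*

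$$\lim_{t\to\infty}\mathbf m(t)=a\mathbf c/\sqrt D. \tag{5a}$$

2. *For eqn (2b), $t^*=\infty$ and*

$$\lim_{t\to\infty}\mathbf m(t)=\|\mathbf m(0)\|\,\mathbf c,\qquad \lim_{t\to\infty}\mathbf m^TR\mathbf m=\lambda\|\mathbf m(0)\|^2=\min_{\|\mathbf v\|=\|\mathbf m(0)\|}\mathbf v^TR\mathbf v. \tag{5b}$$

All proofs are in the Appendix. The idea is that, for every constant $k$, the quotient $F_k=(\|\mathbf m\|^2-k)/\eta^2$ satisfies

$$\dot F_k=2\lambda F_k+\frac{2(kg-\mathbf m^TR\mathbf m)}{\eta^2}. \tag{6}$$

For $k=0$ the nonlinearity $g$ drops out, which gives the direction. For $k=1$ in eqn (2a) the whole last term drops out, which gives the length. In eqn (2b) the length is constant.

The same identity settles all remaining initial weights, and shows that the condition $D>0$ cannot be relaxed.

**PROPOSITION 1.** *Consider eqn (2a) under the hypotheses of Theorem 1.*

1. *Let $\lambda>0$. Then $t^*=\infty$ exactly when $\|\mathbf m(0)\|\le1$. The limit is $\mathbf 0$ if $\|\mathbf m(0)\|<1$ and $\mathbf c$ if $\|\mathbf m(0)\|=1$.*
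2. *Let $\lambda=0$. Then $t^*=\infty$ exactly when $D\ge0$. If $D=0$, then $\|\mathbf m(t)\|\to\infty$.*

*Remarks.* (a) Division by $\eta$ is taken from Oja and Karhunen (1985) and Xu et al. (1992). The quantity $F_0-1$ is the squared tangent of the angle to $\mathbf c$, a classical error measure for the power method (Parlett, 1980). Its decay is the continuous counterpart of the potential inequality of Balsubramani et al. (2013). The derivative of $\|\mathbf m\|^2$ is also well known. What is added here is the pairing of $F_0$ with $F_1$, whose difference $1/\eta^2$ recovers the length.

(b) The shortest earlier route uses the closed forms

$$\mathbf m=\frac{\mathbf y}{\sqrt{1-\|\mathbf m(0)\|^2+\|\mathbf y\|^2}}\quad\text{and}\quad\mathbf m=\frac{\|\mathbf m(0)\|\,\mathbf y}{\|\mathbf y\|},\qquad\mathbf y=e^{-tR}\mathbf m(0), \tag{7}$$

for eqns (2a) and (2b), respectively. The corrected limits can also be read from eqn (7), so we claim no priority for them. On that route one first derives the vector solutions, or verifies them and invokes uniqueness, and then diagonalizes $R$ to find the asymptotics of $\mathbf y$. Here both steps are replaced by eqns (3) and (6), and only scalar equations are integrated. Both arguments are short, so the saving lies more in the tools than in the number of lines.

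(c) One sign that the proof uses less is that it applies unchanged to a bounded, continuous family of symmetric matrices $R(t)$ satisfying $R(t)\mathbf c=\lambda\mathbf c$ and eqn (3), with $\lambda$, $\mathbf c$, and $\delta$ fixed. An example is a data distribution that drifts within a fixed hyperplane and stays uniformly nondegenerate there. Such a family generally has no common eigenbasis and no solution by a matrix exponential.

## 4. THE ADAPTIVE LEARNING RATE

Comparing components along and across a fixed line also simplifies Theorem 2 of Xu et al., which they prove by differentiating two rational functions. In eqn (1), put

$$q=\|\mathbf x\|^2-\kappa z^2,\qquad\beta=\alpha/|q|. \tag{8}$$

The two values of $\kappa$ give their rules (11a) and (11b). Let $\phi,\phi'\in[0,\pi/2]$ be the angles that $\mathbf m,\mathbf m'$ make with the line through $\mathbf x$. The ratio of the squared fitting errors after and before the step is $\rho(\alpha)=\cos^2\phi'/\cos^2\phi$.

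**THEOREM 2.** *Suppose that $q\ne0$ and $0<\phi<\pi/2$. Then $\rho(0)=1$ and $\rho$ is strictly decreasing on $[0,1]$. Moreover, $\rho(1)=0$ if $\kappa=1/\|\mathbf m\|^2$, or if $\kappa=1$ and $\cos\phi<1/\|\mathbf m\|$.*

The excluded cases, left implicit in the original, are degenerate. If $q=0$ or $\phi=\pi/2$, then $\rho$ is undefined. If $\phi=0$, then $\rho=1$ wherever it is defined.

## 5. CONCLUSIONS

Both averaged anti-Hebbian equations can be analyzed without being solved. One identity for the quotient $(\|\mathbf m\|^2-k)/(\mathbf c^T\mathbf m)^2$ gives exponential alignment with the minor component. It also yields the correct limiting weights and the exact set of admissible initial weights for which the solution exists for all time.

## APPENDIX

### 1. The Proof of Theorem 1

Take the inner products of $\dot{\mathbf m}=-R\mathbf m+g\mathbf m$ with $\mathbf c$ and with $2\mathbf m$:

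$$\dot\eta=(g-\lambda)\eta,\qquad \frac{d}{dt}\|\mathbf m\|^2=2g\|\mathbf m\|^2-2\mathbf m^TR\mathbf m. \tag{A1}$$

Hence $\eta=a\exp\int_0^t(g-\lambda)>0$, and the quotient rule gives

$$\eta^2\dot F_k=2g\|\mathbf m\|^2-2\mathbf m^TR\mathbf m-2(g-\lambda)(\|\mathbf m\|^2-k),$$

which is eqn (6).

*The direction.* Let $\tau=\|\mathbf m/\eta-\mathbf c\|^2=F_0-1$. Equation (6) with $k=0$ and eqn (3) with $\mathbf v=\mathbf m/\eta$ give $\dot\tau\le-2\delta\tau$. So $e^{2\delta t}\tau$ is nonincreasing, which proves eqn (4). It remains to determine $\eta$.

*Part (1).* The first assertion is eqn (4). Since $g=\mathbf m^TR\mathbf m$, eqn (6) with $k=1$ reads $\dot F_1=2\lambda F_1$. Therefore

$$\frac1{\eta^2}=F_0-F_1=1+\tau+\frac{1-\|\mathbf m(0)\|^2}{a^2}\,e^{2\lambda t}. \tag{A2}$$

For $\lambda=0$ the right side is $\tau+D/a^2$. If $D>0$, then $\|\mathbf m\|^2=\eta^2(1+\tau)$ is bounded, so $t^*=\infty$. Thus $\tau\to0$ and $\eta\to a/\sqrt D$, proving eqn (5a).

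*Part (2).* Here eqn (A1) shows that $\|\mathbf m\|$ is constant. The solution stays on a sphere, so $t^*=\infty$ and $\eta=\|\mathbf m(0)\|/\sqrt{1+\tau}\to\|\mathbf m(0)\|$. This gives both limits in eqn (5b). The last equality there follows from eqn (3) and $R\mathbf c=\lambda\mathbf c$. QED.

### 2. The Proof of Proposition 1

Let $\lambda>0$ and $\|\mathbf m(0)\|\le1$. Equation (A2) gives $\|\mathbf m\|^2=\eta^2(1+\tau)\le1$, so $t^*=\infty$. It also gives $\eta\to0$ if $\|\mathbf m(0)\|<1$ and $\eta\to1$ if $\|\mathbf m(0)\|=1$.

Next let $\lambda>0$ and $\|\mathbf m(0)\|>1$, or let $\lambda=0$ and $D<0$. If $t^*$ were infinite, then $\tau\to0$ would make the right side of eqn (A2) eventually negative. Hence $t^*<\infty$.

Theorem 1 covers $\lambda=0$ with $D>0$, which leaves $\lambda=D=0$. Now eqn (A2) says $\eta^2\tau=1$, so $\mathbf p=\mathbf m-\eta\mathbf c$ is a unit vector. Then $g=\mathbf p^TR\mathbf p\le\|R\|$, and eqn (A1) gives $\eta\le ae^{\|R\|t}$. Thus $\mathbf m$ is bounded on bounded intervals, $t^*=\infty$, and $\eta=\tau^{-1/2}\to\infty$. QED.

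### 3. The Proof of Theorem 2

Equation (1) multiplies the component of $\mathbf m$ along $\mathbf x$ by $1-\beta q$, and the component orthogonal to $\mathbf x$ by $1+\beta\kappa z^2$. With $b=\kappa z^2/|q|>0$, it follows for $0\le\alpha\le1$ that

$$\frac{\cot\phi'}{\cot\phi}=\frac{1-\alpha\operatorname{sgn}q}{1+b\alpha}. \tag{A3}$$

If $q>0$, this falls strictly from 1 to 0. If $q<0$, then $|q|=\kappa z^2-\|\mathbf x\|^2$ gives $b>1$, so it again falls strictly from 1. Since $\cos^2\phi'$ is a strictly increasing function of $\cot\phi'$ and vanishes with it, $\rho$ is strictly decreasing, with $\rho(1)=0$ when $q>0$.

Finally, $q=\|\mathbf x\|^2(1-\kappa\|\mathbf m\|^2\cos^2\phi)$ is positive in both cases named in the theorem. QED.
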